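# The Price of Permutation Invariance in Subgraph-Voting Certified Defenses

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic certified defenses for graph neural networks (GNNs) and their explainers hash the edges of a graph into $T$ disjoint subgraphs, run a base model on each, and take a vote. The hash reads node indices, so isomorphic graphs can receive different answers. Li et al. (ICLR 2025) leave the design of a permutation-invariant defense open. We address this problem for defenses that keep the base model and replace only the division.

We prove that invariance is incompatible with disjointness. For every $n\ge\mathrm{poly}(T)$, we construct a base classifier and a distribution of $n$-node graphs with discrete node features on which hashing certifies $\lfloor (T-1)/2\rfloor$ edges with high probability. On almost all of these graphs, an invariant division into $T$ edge-disjoint subgraphs cannot give the correct label a black-box certificate for even one edge.

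Overlap removes the obstruction. An invariant division into $O(T\log n)$ overlapping subgraphs has the same expected vote fractions as hashing for every base model. With high probability, it certifies nearly the same perturbation size at a given vote margin. It also certifies equivariant explanations, but computing it takes exponential time. Finally, for $\mathrm{poly}(T)\le n\le 2^{\sqrt T}$, any invariant division that preserves vote fractions and, with high probability, matches the stability of hashing up to a constant needs $\Omega(T\log n/\log\log n)$ subgraphs.

## 1 Introduction

A few edge changes can alter both the prediction of a GNN and its explanation (Zügner et al., 2018; Li et al., 2024). Division and voting provide a deterministic remedy. GNNCert (Xia et al., 2024) assigns each edge to one of $T$ subgraphs by hashing the indices of its endpoints. A perturbed edge then corrupts at most one vote. XGNNCert (Li et al., 2025) extends this approach to explanations by padding the subgraphs and voting on explanatory edges.

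These defenses give up a basic property of GNNs: the answer should not depend on how the nodes are numbered. Two encodings of the same molecule may receive different predictions and explanations, each with its own certificate. Li et al. (2025) point out this dependence, measure it under random reorderings, and propose invariant certified defenses as future work.

Invariance alone is easy to obtain, even on symmetric graphs: compute a canonical labeling and then hash. The difficulty is that one edge can change the labeling, and with it every subgraph. However, an invariant base classifier sees only the *isomorphism types* of the subgraphs. A defense may therefore move its subgraphs around after a perturbation, as long as most types are preserved. It need not use a labeling at all. An impossibility proof must allow for all such defenses.

Our results concern model-agnostic defenses, in which the division must work with a given base model. The lower bounds use purpose-built base classifiers and graphs with discrete node features. They place no limit on computation. Our contributions are:

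- **Disjoint invariant divisions fail (Theorem 1).** For $n\ge\mathrm{poly}(T)$, there is an instance on which hashing certifies about $T/2$ edges, while every invariant division into $T$ disjoint subgraphs has black-box certified accuracy $n^{-\Omega(1)}$ against one edge. If its subgraphs are distributed like hashed ones, some single deletion typically changes over 60% of them.
- **Overlapping invariant divisions succeed (Theorem 2).** We construct an exactly invariant defense with $O(T\log n)$ calls to the base model. It covers the hybrid subgraphs and explanation votes of XGNNCert. The division itself is not computationally efficient.
- **The logarithmic overhead is nearly optimal (Theorem 3).** For $\mathrm{poly}(T)\le n\le2^{\sqrt T}$, preserving the votes and the stability of hashing requires a factor $\Omega(\log n/\log\log n)$ more subgraphs, however they overlap.

## 2 Background and Problem Formulation

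**Graphs and base models:** Graphs are simple and undirected, on a fixed set $\mathcal V$ of $n$ nodes with discrete features. Isomorphisms preserve features, and the *type* of a graph is its isomorphism class. Subgraphs keep all nodes. The attacker inserts and deletes edges, and $d(G,G')$ is the number of node pairs on which $G$ and $G'$ differ. A base classifier $f$ depends only on the type of its input. Logarithms are in base 2.

**Graph division:** A *division* maps $G$ to $N$ graphs on $\mathcal V$, called its *parts*. It may depend on a *key*, which is drawn once and may be public. In a *subgraph division*, the parts are subgraphs of $G$. A subgraph division is *non-overlapping* if its parts are edge-disjoint. They need not cover $G$.

The *hash division* assigns each node pair an index in $[T]$ and groups the edges by index. We model the hash as a uniformly random function. The *hybrid subgraphs* of XGNNCert also include all node pairs from a fraction $p$ of the hash classes, chosen among the other classes. A hybrid subgraph thus has the following law $\mu_G^p$: independently, each edge of $G$ appears with probability $p+1/T$ and each non-edge with probability $p$. A hash part has law $\mu_G^0$.

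**Definition 1 (Invariance, faithfulness and sensitivity).** A division is *invariant* if, for every key, isomorphic graphs receive the same multiset of types. It is *$\eta$-faithful* if, for every $G$, the type of a random part under a random key is within total variation distance $\eta$ of the type of a hash part. For a fixed key, its *sensitivity* at $G$ is
$$
\Delta(G)=\max_{G'\ne G}\frac{N-\mathrm{common}(G,G')}{d(G,G')},
$$
where $\mathrm{common}(G,G')$ is the size of the intersection of the two multisets of types.

**Voting and certification:** Let $n_y$ and $n_b$ be the largest and second-largest numbers of parts to which $f$ gives one label. Perturbing $M$ edges changes each count by at most $M\Delta(G)$. The prediction $y$ is therefore certified whenever
$$
2M\Delta(G)<n_y-n_b. \tag{1}
$$
Hashing has $N=T$ and $\Delta(G)\le1$. More generally, a certificate at $G$ is *black-box* if it holds for every base classifier that agrees with $f$ on the parts of $G$. Certificate (1) is black-box.

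**Problem formulation:** We ask whether an invariant division can keep both the votes of hashing and its ratio $\Delta/N=1/T$. For lower bounds, we use instances on which hashing works perfectly.

**Definition 2 (Easy instance).** A *$T$-easy instance* consists of a distribution on graphs, all with true label 1, and a base classifier $f$ with labels $\{0,1\}$. A graph $H$ is *accepted* if $f(H)=1$. We require that, for every $G$ in the support, all $T$ hash parts are accepted with probability at least $1-1/n$.

*Remark:* When all hash parts are accepted, (1) certifies $\lfloor (T-1)/2\rfloor$ edges.

## 3 Permutation-Invariant Certified Defenses

### 3.1 Non-Overlapping Division Cannot Certify One Edge

Our hard graphs consist of a scaffold with a large symmetry group, together with marked edges that break the symmetry. A random-looking part has a position in this group. Two disjoint parts nearly determine each other's position, so they share much information about the marked edges. An entropy inequality shows that they must then often be changed by the same deletion.

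**Theorem 1 (Impossibility of non-overlapping invariant division).** *Let $\frac{3-\sqrt5}{2}<\alpha\le\frac12$. There are $C>0$ and $c\in(0,1]$, depending only on $\alpha$, such that for all $T\ge2$ and $n\ge T^C$ some $T$-easy instance on $n$ nodes has the following property.*

*Fix any invariant non-overlapping division into $T$ parts, and any key. With probability at least $1-n^{-c}$ over $G$, there is an edge $e$ of $G$ such that fewer than $\alpha T$ parts of $G-e$ are isomorphic to an accepted part of $G$.*

**Corollary 1.** *For this instance and any such division:*

*(a) Label 1 has a black-box certificate against one edge with probability at most $n^{-c}$.*

*(b) If the division is $\eta$-faithful, then $\mathbb E\,\Delta(G)\ge(1-\alpha-\eta-2n^{-c})T$.*

*Proof.* See Appendix A.3. ∎

*Remark:* The fraction $1-\alpha$ can be arbitrarily close to $(\sqrt5-1)/2\approx0.618$. The theorem makes no assumption on the distribution of the parts, and the division may be tailored to the instance.

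### 3.2 An Invariant Defense with Overlapping Subgraphs

We now hash isomorphism types instead of edges. The sampling method is consistent weighted sampling (Broder et al., 2000; Manasse et al., 2010). We apply it to weights that are monotone in $G$. This avoids the factor 2 that correlated sampling loses in general.

**Generating the parts:** Fix $T\ge2$ and $p\ge0$ with $p+1/T<1$. Put
$$
\rho_0=\frac p{1-p},\qquad \rho_1=\frac{p+1/T}{1-p-1/T},\qquad \varepsilon=\frac1{(1-p)T}.
$$
Identifying graphs with their edge sets, and with $0^0=1$, define
$$
W_G(H)=\rho_1^{|H\cap G|}\rho_0^{|H\setminus G|},\qquad W_G(\tau)=\sum_{H\text{ of type }\tau}W_G(H).
$$
The key consists of $N$ independent Poisson processes of unit intensity. Their points are triples $(\tau,u,s)$, where $\tau$ is a type and $u,s\ge0$. A graph $G$ *admits* a point if $u\le W_G(\tau)$. From process $t$, select the admitted point with the smallest $s$, and call its type $\tau_t(G)$. Part $t$ is any graph of that type with positive weight. For $p=0$, it is a subgraph of $G$.

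**Voting explainer:** A *scoring rule* gives every node pair $e$ of a graph $H$ a score $w_e(H)\in[0,1]$, equivariantly under isomorphisms. In XGNNCert, this score indicates that $f(H)=y$ and that the base explainer ranks $e$ above a quantile threshold. It is a scoring rule whenever the base explainer is equivariant. We average over the placements of each selected type:
$$
n_e(G)=\sum_{t=1}^N\ \sum_{H\text{ of type }\tau_t(G)}\frac{W_G(H)}{W_G(\tau_t(G))}\,w_e(H).
$$
The explanation $\mathcal E_k$ consists of $k$ edges of $G$ with the most votes. It is equivariant except for the breaking of ties.

**Theorem 2 (Invariant division with logarithmic overhead).** *Let $\eta,\delta\in(0,1)$ and $N\ge3\varepsilon^{-1}\eta^{-2}\ln(4n^2/\delta)$.*

*(a) The division is invariant and the edge votes are equivariant. For every $G$, the $N$ types are independent, and each is distributed as the type of a sample from $\mu_G^p$. Moreover, $\mathbb E\,n_e(G)=N\,\mathbb E_{H\sim\mu_G^p}w_e(H)$.*

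*(b) For every $G$, with probability at least $1-\delta$ over the key,*
$$
\Delta(G)\le(1+\eta)\varepsilon N\qquad\text{and}\qquad |n_e(G)-n_e(G')|\le2(1+\eta)\varepsilon N\,d(G,G')
$$
*hold simultaneously for all $G'$, all $e$ and all scoring rules.*

**Corollary 2 (Certified perturbation size).** *Suppose the bounds in (b) hold at $G$. The prediction is unchanged by any $M$ perturbations with*
$$
M<\frac{1-p}{1+\eta}\cdot\frac T2\cdot\frac{n_y-n_b}{N}.
$$
*Let $l$ have the $\lambda$-th most votes in $\mathcal E_k$, and let $h$ have the $(k-\lambda+1)$-th most votes among node pairs outside $\mathcal E_k$. Suppose also that the attacker deletes no edge of $\mathcal E_k$ and that*
$$
M<\frac{1-p}{1+\eta}\cdot\frac T4\cdot\frac{n_l-n_h}{N}.
$$
*Then at least $\lambda$ edges of $\mathcal E_k$ remain in the explanation.*

*Proof.* See Appendix A.4. ∎

*Remark:*

- For $p=0$ and equal normalized margins, the prediction certificate is within a factor $1+\eta$ of that of hashing. Padding costs a factor $1-p$, and explanations cost a further factor 2.
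- The event used to prove (b) can be checked from $G$ and the key, without calling a base model. A certificate issued after this check is deterministic.
- Taking $\delta=2^{-n^2}$ and a union bound gives one key that works for all graphs on $\mathcal V$. This uses $N=O(Tn^2)$ parts for fixed $p$ and $\eta$.

### 3.3 The Logarithmic Overhead Is Nearly Optimal

Under hashing, each edge belongs to one part. The independent parts of Section 3.2 can pile up on an edge, and the factor $\log n$ absorbs this fluctuation. We show that invariance forces such collisions. On our hard graphs, parts that are rarely changed by the same deletion have nearly independent positions. They then collide like balls thrown into bins.

**Theorem 3 (Lower bound with arbitrary overlap).** *For every $A\ge1$ there are $C,c>0$ such that, for all $T\ge2$ and $T^C\le n\le2^{\sqrt T}$, some $T$-easy instance on $n$ nodes has the following property.*

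*Consider any invariant subgraph division into $N$ parts whose expected fraction of accepted parts is at least $1/4$. With probability greater than $T^{-2}$ over $G$ and the key,*
$$
\Delta(G)>\min\Big\{\frac{AN}{T},\ \frac{c\log n}{\log\log n}\Big\}.
$$
*In particular, if $\Delta(G)\le AN/T$ holds with probability at least $1-T^{-2}$, then*
$$
N\ge\frac cA\cdot\frac{T\log n}{\log\log n}.
$$

*Proof.* See Appendix A.5. ∎

*Remark:* Every $\frac12$-faithful division meets the acceptance hypothesis. For fixed $A>1$, Theorem 2 with $p=0$ gives $\Delta(G)\le AN/T$ with probability $1-1/n$, using $N=O(T\log n)$. The two bounds therefore differ by a factor $O(\log\log n)$.

## 4 Comparison and Complexity Analysis

**Comparison:** A division can have any three of four properties: invariance, faithfulness, disjointness, and stability comparable to hashing. Corollary 1 shows that it cannot have all four once $n\ge\mathrm{poly}(T)$ and $T$ is large.

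| Division | Invariant | Faithful | Disjoint | $\Delta/N$ | Parts |
|---|---|---|---|---|---|
| Hashing | no | yes | yes | $1/T$ | $T$ |
| All edges in one part | yes | no | yes | $1/T$ | $T$ |
| Canonical labeling, then hashing | yes | yes | yes | above $0.6$ on some large graphs | $T$ |
| Theorem 2 with $p=0$ | yes | yes | no | $(1+\eta)/T$ with high probability | $O(\eta^{-2}T\log n)$ |

**Complexity:** The defense of Section 3.2 calls each base model $N$ times. Equivariance supplies the scores of all other placements of a part. Computing the weights, selecting the types and checking stability use exhaustive enumeration. Theorem 2 thus bounds model calls, and does not give a practical implementation. The exponents $C$ in the lower bounds are large, and we have not optimized them.

## 5 Related Work

**Voting-based certified defenses:** Levine and Feizi (2021) introduced partition aggregation against poisoning, and Wang et al. (2022) allowed overlapping parts. Hash division of graphs appears in Xia et al. (2024), Yang et al. (2024) and Li and Wang (2025). The closest work is XGNNCert (Li et al., 2025), from which we take the problem, the hybrid subgraphs and the vote-gap argument in Corollary 2. These graph defenses all depend on node indices. We know of no earlier bounds on the sensitivity of invariant divisions.

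**Invariance and stability:** Randomized smoothing of graphs (Bojchevski et al., 2020) can preserve equivariance (Schuchardt et al., 2023). For general base models, its votes are estimated by sampling, so its certificates hold with a confidence level. Dong et al. (2023) study the instability of graph canonization. Dym et al. (2024) rule out continuous canonicalization for several group actions. Xu et al. (2026) show that automorphisms force arbitrary choices in top-$k$ explanations. Those obstructions concern labelings or labeled outputs. Ours hold even though only isomorphism types must be stable.

**Techniques:** Encoding linear equations in graph symmetries follows Cai et al. (1992). Lemma 4 is a two-function variant of Han's inequality (Han, 1978). Lemma 5 follows the list-recovery argument of Brakensiek et al. (2026), which combines subspace designs (Guruswami and Xing, 2013) with a discrete Brascamp–Lieb inequality (Christ et al., 2013). We need it to hold for every grouping of the coordinates, so we include the argument.

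## 6 Conclusion

For model-agnostic subgraph voting on sufficiently large graphs, permutation invariance has a cost. Replacing hashing by an invariant division into $T$ disjoint subgraphs can remove the black-box certificate entirely. Overlap restores it with $O(\log n)$ times as many model calls, which is optimal up to $O(\log\log n)$ in the setting of Theorem 3.

Our lower bounds use node features and unpadded subgraphs. It remains open to extend them to featureless graphs and hybrid subgraphs, to close the $\log\log n$ gap, and to compute a stable invariant division efficiently.

## References

- A. Bojchevski, J. Gasteiger, S. Günnemann. Efficient robustness certificates for discrete data: Sparsity-aware randomized smoothing for graphs, images and more. ICML, 2020.
- J. Brakensiek, Y. Chen, M. Dhar, Z. Zhang. Combinatorial bounds for list recovery via discrete Brascamp–Lieb inequalities. STOC, 2026. arXiv:2510.13775.
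- A. Broder, M. Charikar, A. Frieze, M. Mitzenmacher. Min-wise independent permutations. JCSS, 2000.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.
- M. Christ, J. Demmel, N. Knight, T. Scanlon, K. Yelick. Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1. Technical report, UC Berkeley, 2013.
- Z. Dong et al. Rethinking the power of graph canonization in graph representation learning with stability. arXiv:2309.00738, 2023.
- N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML, 2024.
- V. Guruswami, C. Xing. List decoding Reed–Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound. STOC, 2013.
- T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. Information and Control, 1978.
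- A. Levine, S. Feizi. Deep partition aggregation: Provable defenses against general poisoning attacks. ICLR, 2021.
- J. Li, M. Pang, Y. Dong, J. Jia, B. Wang. Graph neural network explanations are fragile. ICML, 2024.
- J. Li, M. Pang, Y. Dong, J. Jia, B. Wang. Provably robust explainable graph neural networks against graph perturbation attacks. ICLR, 2025. arXiv:2502.04224.
- J. Li, B. Wang. AGNNCert: Defending graph neural networks against arbitrary perturbations with deterministic certification. USENIX Security, 2025.
- M. Manasse, F. McSherry, K. Talwar. Consistent weighted sampling. Technical report, Microsoft Research, 2010.
- J. Schuchardt, Y. Scholten, S. Günnemann. Provable adversarial robustness for group equivariant tasks: Graphs, point clouds, molecules, and more. NeurIPS, 2023.
- W. Wang, A. Levine, S. Feizi. Improved certified defenses against data poisoning with (deterministic) finite aggregation. ICML, 2022.
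- Z. Xia, H. Yang, B. Wang, J. Jia. GNNCert: Deterministic certification of graph neural networks against adversarial perturbations. ICLR, 2024.
- X. Xu, S. Tao, K. Tan. Automorphism-induced non-canonicity in top-k explanations of graph neural networks. arXiv:2607.26344, 2026.
- Y. Yang, Q. Li, J. Jia, Y. Hong, B. Wang. Distributed backdoor attacks on federated graph learning and certified defenses. CCS, 2024.
- D. Zügner, A. Akbarnejad, S. Günnemann. Adversarial attacks on neural networks for graph data. KDD, 2018.

## A Proofs

We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

### A.1 The Hard Instances

Choose a prime $q\in[n^{1/7}/2,\,n^{1/7}]$ and let $K=\lfloor\sqrt q\rfloor$. Since $n\ge T^C$ and $T\ge2$, taking $C$ large ensures that $q\ge n^{1/8}$ and that $q$ exceeds any prescribed polynomial in $T$.

The construction has three parameters:

- a constant $\beta\in(0,\frac12]$;
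- an integer $1\le D\le K$;
- linear forms $\ell_1,\dots,\ell_K$ on the space $\Gamma$ of polynomials over $\mathbb F_q$ of degree less than $D$.

Write $\ell_F=(\ell_i)_{i\in F}$ and $\ell=\ell_{[K]}$. The letter $g$ denotes an element of $\Gamma$.

**Equations.** Take variables $x_1,\dots,x_D$ for the coefficients of $g$. Consider the $q$ evaluation forms $g\mapsto g(\theta)$ and the $K$ forms $\ell_i$. For each of these forms $\sum_ja_jx_j$, introduce new variables $y_1,\dots,y_D$ and the equations
$$
y_j-y_{j-1}-a_jx_j=0\qquad(1\le j\le D),
$$
omitting $y_0$ and terms with zero coefficient. Call $y_D$ the *output* of the form.

Each equation has at most three variables. Every variable occurs in an equation, because the form $g(1)$ involves all $x_j$. The solutions of the system correspond bijectively to $\Gamma$.

**Graphs.** The scaffold has the following nodes and edges.

- Each variable $y$ has *value nodes* $(y,v)$, $v\in\mathbb F_q$, all with feature $y$.
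- For each equation and each assignment to its variables, satisfying or not, there are $q$ *witnesses*. Each is adjacent exactly to the value nodes of that assignment. Its feature records the equation and the value of its left-hand side.
- A hub with a unique feature is adjacent to all value nodes of the outputs of the evaluation forms. These edges are the *probes*, indexed by $(\theta,v)\in\mathbb F_q^2$.
- A second hub has its own unique feature and no edges.

There are at most $q^2$ variables and $q^2$ equations, hence at most $q^6+q^3+2\le n$ nodes. Add isolated nodes with a new feature to reach $n$.

For $z\in\mathbb F_q^K$, obtain $G_z$ by adding $K$ *marks*. Mark $i$ joins the second hub to value $z_i$ of the output of $\ell_i$. Let $G_z^{(i)}$ be $G_z$ without mark $i$. It depends only on $z_{-i}$, the coordinates other than $i$. The hard distribution is $G_z$ with $z$ uniform.

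Each $g\in\Gamma$ translates the value nodes by the corresponding solution, and permutes the witnesses accordingly. This preserves features because the equations are homogeneous. It maps $G_z$ to $G_{z+\ell(g)}$ and $G_z^{(i)}$ to $G^{(i)}_{z+\ell(g)}$.

**The base classifier.** Let $H$ be a subgraph of some $G_z$, with probe set $P\subseteq\mathbb F_q^2$ and mark set $F\subseteq[K]$. Put $P_\theta=\{v:(\theta,v)\in P\}$. Call $H$ *typical* if:

1. every assignment of every equation has a witness all of whose edges lie in $H$;
2. for all $\theta$ and all $a\ne0$, we have $\big||P_\theta|-q/T\big|\le q^{2/3}$ and $|P_\theta\cap(P_\theta+a)|\le q/T^2+q^{2/3}$;
3. $|F|\ge(1-\beta)K/T$.

The classifier $f$ accepts exactly the graphs isomorphic to a typical subgraph.

The *trace* of $H$ is $\mathrm{tr}(H)=(P,F,z_F)$. The group $\Gamma$ acts on traces by
$$
(P,F,z_F)+g=(P+g,\ F,\ z_F+\ell_F(g)),\qquad P+g=\{(\theta,v+g(\theta)):(\theta,v)\in P\}.
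$$
For typical $H$, each $P_\theta$ is a proper subset of $\mathbb F_q$ of density at least $1/(2T)$. As $q$ is prime, no nonzero shift preserves $P_\theta$. Hence $\Gamma$ acts freely on typical traces.

**Lemma 1.** *The instance is $T$-easy when $C$ is large enough in terms of $\beta$.*

*Proof.* A hash part keeps each edge independently with probability $1/T$. Condition 1 fails with probability at most $q^5e^{-q/T^3}$.

The counts in condition 2 have means $q/T$ and $q/T^2$. Each depends on $q$ independent bits and changes by at most 2 when one bit changes. By the bounded differences inequality, condition 2 fails with probability at most $3q^2e^{-q^{1/3}/2}$.

By the Chernoff bound, condition 3 fails with probability at most $e^{-\beta^2K/(2T)}$. Since $n\le(2q)^7$, the three bounds sum to at most $1/(nT)$ for large $C$. Take a union bound over the parts. ∎

**Lemma 2 (Rigidity).** *Let $H\subseteq G_z$ be typical, and let $H'\subseteq G_{z'}$ be isomorphic to $H$. Then $H'$ is typical, and $\mathrm{tr}(H')=\mathrm{tr}(H)+g$ for some $g\in\Gamma$.*

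*Proof.* An isomorphism fixes both hubs and permutes the value nodes of each variable $y$ by some permutation $\psi_y$. Consider an equation $\sum_ya_yy=0$ and any assignment $(v_y)$ to its variables. By condition 1, some witness is adjacent in $H$ to all the nodes $(y,v_y)$. Its image is a witness for $(\psi_y(v_y))$ with the same feature. Therefore
$$
\sum_ya_y\big(\psi_y(v_y)-v_y\big)=0.
$$
Varying one $v_y$ shows that $\psi_y$ is a translation. The translation amounts satisfy every equation, so they come from some $g\in\Gamma$. This proves the claim about traces. The images of the witnesses establish condition 1 for $H'$, and conditions 2 and 3 are invariant under translation. ∎

In particular, a subgraph of $G_z$ is accepted if and only if it is typical.

**Lemma 3 (Few translates avoid a set).** *Let $P$ be the probe set of a typical subgraph. Let $B\subseteq\mathbb F_q^2$ have density at least $\zeta$, where $q^{1/3}\ge32T^2/\zeta$. At most $8T^2/\zeta$ elements $g\in\Gamma$ satisfy $|(P+g)\cap B|<|B|/(2T)$.*

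*Proof.* Use the averaging inner product on $\mathbb F_q^2$, and put $\phi_g=\mathbf 1_{P+g}-1/T$. Let $g\ne g'$. If $a=g(\theta)-g'(\theta)\ne0$, the average of $\phi_g\phi_{g'}$ over row $\theta$ is
$$
\frac{|P_\theta\cap(P_\theta+a)|}{q}-\frac{2|P_\theta|}{qT}+\frac1{T^2}\le2q^{-1/3}.
$$
Fewer than $D\le\sqrt q$ rows have $a=0$. Hence $\langle\phi_g,\phi_{g'}\rangle\le3q^{-1/3}\le\zeta/(8T^2)$.

Suppose $r\ge1$ elements satisfy the inequality in the lemma, and let $\bar\phi$ be the average of their functions. If $B$ has density $b$, then $\langle\bar\phi,\mathbf 1_B\rangle\le-b/(2T)$. Cauchy–Schwarz gives
$$
\frac{\zeta}{4T^2}\le\|\bar\phi\|^2\le\frac1r+\frac{\zeta}{8T^2}.
$$
Thus $r\le8T^2/\zeta$. ∎

### A.2 Shared Information Forces Simultaneous Change

**Lemma 4.** *Let $z$ be uniform on a subset of $\mathbb F_q^K$ of density $\sigma>0$. Let $X,Y$ be finitely valued random variables, jointly distributed with $z$. For each $i$, let $E_i,E_i'$ be events with the following properties:*

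- *on $E_i$, the variable $X$ lies in a set of size at most $\Lambda$ determined by $z_{-i}$;*
- *on $E_i'$, the variable $Y$ lies in a set of size at most $\Lambda$ determined by $z_{-i}$.*

*Let $B_i$ equal 1 on $E_i$, 2 on $E_i'\setminus E_i$, and 3 otherwise. Then*
$$
\mathsf I(X;Y)\le\mathsf I(X;Y\mid z)+\sum_{i=1}^K\Big(\Pr[B_i=3]\log q+\log\frac\Lambda\sigma+2\mathsf H(B_i)\Big).
$$

*Proof.* The difference $\mathsf I(X;Y)-\mathsf I(X;Y\mid z)$ is the sum over $i$ of
$$
\Phi_i=\mathsf I(X;Y\mid z_{<i})-\mathsf I(X;Y\mid z_{\le i}).
$$
Fix $i$, and write $U=z_i$, $Z=z_{<i}$ and $\pi_b=\Pr[B_i=b]$. Expanding in entropies gives
$$
\Phi_i=\mathsf H(U\mid Z)-\mathsf H(U\mid Z,X)-\mathsf H(U\mid Z,Y)+\mathsf H(U\mid Z,X,Y).
$$
Conditioning on $B_i$ cannot increase the two subtracted entropies. It decreases the last entropy by at most $\mathsf H(B_i)$. Hence $\Phi_i\le\mathsf H(B_i)+\sum_b\pi_bR_b$, where the sum is over $\pi_b>0$ and
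$$
R_b=\log q-\mathsf H_b(U\mid Z,X)-\mathsf H_b(U\mid Z,Y)+\mathsf H_b(U\mid Z,X,Y).
$$
Here $\mathsf H_b$ denotes entropy conditioned on $B_i=b$.

The last term of $R_b$ is at most each subtracted entropy. Thus $R_3\le\log q$ and $R_1\le\log q-\mathsf H_1(U\mid z_{-i},X)$.

Given $B_i=1$, each value of $z$ has probability at most $1/(\pi_1\sigma q^K)$, and $(z_{-i},X)$ takes at most $\Lambda q^{K-1}$ values. Therefore
$$
\mathsf H_1(U\mid z_{-i},X)\ge\mathsf H_1(z)-\mathsf H_1(z_{-i},X)\ge\log\frac{\pi_1\sigma q}{\Lambda}.
$$
So $R_1\le\log(\Lambda/\sigma)+\log(1/\pi_1)$. The same argument with $Y$ gives $R_2\le\log(\Lambda/\sigma)+\log(1/\pi_2)$. Finally, $\sum_{b\le2}\pi_b\log(1/\pi_b)\le\mathsf H(B_i)$. ∎

### A.3 Proof of Theorem 1 and Corollary 1

Set
$$
\beta=\frac{\alpha-(1-\alpha)^2}{4}>0,\qquad D=\lceil(\alpha-3\beta)K\rceil,\qquad L=16T^3.
$$
Note that $D\ge((1-\alpha)^2+\beta)K$. Lemma 3 with $\zeta=1/(2T)$ shows that any two typical probe sets $P,P'$ satisfy
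$$
|\{g\in\Gamma:(P+g)\cap P'=\emptyset\}|\le L. \tag{2}
$$

We use the following published result, in the form proved by Brakensiek et al. (2026, Theorem 1.8).

**Discrete Brascamp–Lieb inequality.** *Let $\pi_t$ be linear maps on a finite-dimensional space $V$ over $\mathbb F_q$, and let $s_t\ge0$. Suppose $\dim W\le\sum_ts_t\dim\pi_t(W)$ for every subspace $W\subseteq V$. Then $\mathsf H(X)\le\sum_ts_t\mathsf H(\pi_tX)$ for every $V$-valued random variable $X$.*

Call $(F_1,\dots,F_r)$ *admissible* if $r\le T$ and the $F_t$ are disjoint subsets of $[K]$, each of size at least $(1-\beta)K/T$.

**Lemma 5 (Choice of the forms).** *The forms can be chosen so that $\ell$ is injective and the following holds. For all admissible $(F_t)$ and all sets $S_t\subseteq\mathbb F_q^{F_t}$ of size at most $L$, at most $(2L)^{1/\beta}$ elements $g\in\Gamma$ satisfy $\ell_{F_t}(g)\in S_t$ for at least $\alpha T$ indices $t$.*

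*Proof.* Put $J=\lfloor(2L)^{1/\beta}\rfloor+1$ and $\kappa=(\alpha-\beta)T$. For large $C$, we have $\log_q(T+1)\le\beta/3$ and $1+TJ\le\beta K/3$.

Choose the forms independently and uniformly. We claim that, with positive probability,
$$
\sum_t\dim(W\cap\ker\ell_{F_t})\le\kappa\dim W \tag{3}
$$
for all admissible $(F_t)$ and all subspaces $W\subseteq\Gamma$ of dimension at most $J$.

Fix a dimension $1\le w\le J$. There are at most $(T+1)^K$ admissible tuples, $q^{Dw}$ choices of $W$, and $q^{Tw^2}$ choices of subspaces $W_t\subseteq W$. Suppose $\sum_t\dim W_t>\kappa w$. The probability that $\ell_{F_t}$ vanishes on $W_t$ for every $t$ is
$$
q^{-\sum_t|F_t|\dim W_t}\le q^{-(1-\beta)(\alpha-\beta)Kw}\le q^{-(\alpha-2\beta)Kw}.
$$
So (3) fails in dimension $w$ with probability at most
$$
q^{\beta K/3+w(1+TJ-\beta K)}\le q^{-w\beta K/3}\le q^{-w}.
$$
These bounds sum to less than 1. Fix forms satisfying (3).

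If $\ker\ell$ contained a line, that line and $T$ disjoint sets of size $\lfloor K/T\rfloor$ would violate (3). Thus $\ell$ is injective.

Now suppose $J$ distinct elements satisfy the condition in the lemma, and let $X$ be uniform on them. Then $r\ge\alpha T>\kappa$. By (3), the Brascamp–Lieb inequality applies to their span with $s_t=1/(r-\kappa)$.

Put $a_t=\Pr[\ell_{F_t}(X)\in S_t]$, so that $\sum_ta_t\ge\alpha T$. Conditioning on whether $\ell_{F_t}(X)\in S_t$ gives
$$
\begin{aligned}
(r-\kappa)\log J&\le\sum_t\mathsf H(\ell_{F_t}(X))\le\sum_t\big(1+a_t\log L+(1-a_t)\log J\big)\\
&\le T+r\log J-\alpha T\log(J/L).
\end{aligned}
$$
Hence $\beta\log J\le1+\alpha\log L\le\log(2L)$, contradicting the choice of $J$. ∎

**Proof of Theorem 1.** Use the forms of Lemma 5. Fix an invariant non-overlapping division into $T$ parts and a key.

A typical part of $G_z$ *survives $i$* if it is isomorphic to a part of $G_z^{(i)}$. Distinct typical parts of one graph have disjoint nonempty mark sets. By Lemma 2, they are not isomorphic. Thus the number of parts surviving $i$ equals the number of parts of $G_z^{(i)}$ isomorphic to an accepted part of $G_z$.

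Let $\mathcal Z$ be the set of $z$ such that, for every $i$, at least $\alpha T$ parts survive $i$. It suffices to show that its density $\sigma$ is at most $n^{-c}$. Assume $\sigma>0$.

*Step 1: Two parts share information.* By invariance, $\mathcal Z$ is closed under $z\mapsto z+\ell(g)$. This action is free because $\ell$ is injective.

Choose a representative $z$ of each orbit in $\mathcal Z$. Replace the parts of $G_{z+\ell(g)}$ by the $g$-translates of the parts of $G_z$. This preserves types, disjointness and survival. We leave the parts of the graphs $G_z^{(i)}$ unchanged.

No part survives the deletion of one of its own marks. Hence every $z\in\mathcal Z$ has at least two typical parts. Draw $z$ uniformly from $\mathcal Z$, and then draw an ordered pair of distinct typical parts uniformly. Let $X,Y$ be their traces, and let $O$ be the orbit of $Y$.

The law of $Y$ is $\Gamma$-invariant and the action is free, so $\mathsf H(Y)=\mathsf H(O)+D\log q$. The two probe sets are disjoint, so (2) gives $\mathsf H(Y\mid X)\le\mathsf H(O)+\log L$. Therefore
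$$
\mathsf I(X;Y)\ge D\log q-\log L. \tag{4}
$$

*Step 2: A surviving part has few possible traces.* Fix $i$ and $z_{-i}$. Let $\xi_1,\dots,\xi_r$ be the traces of the typical parts of $G_z^{(i)}$. Write $P^t$ for their probe sets and $F_t$ for their mark sets. The tuple $(F_t)$ is admissible. Define
$$
Q_{st}=\{g:(P^s+g)\cap P^t=\emptyset\}\quad(s\ne t),\qquad Q_{ss}=\{0\}.
$$
These sets depend only on $i$ and $z_{-i}$. By (2), each has size at most $L$.

Take any $z\in\mathcal Z$ extending $z_{-i}$. By Lemma 2, its parts that survive $i$ have traces $\xi_t+g_t$, where $t$ ranges over a set $S$ of at least $\alpha T$ indices.

Both $\xi_t$ and $\xi_t+g_t$ are traces of subgraphs of $G_z$, so $\ell_{F_t}(g_t)=0$. The surviving parts are disjoint, so $g_s-g_t\in Q_{st}$ for $s,t\in S$. Consequently,
$$
\ell_{F_t}(g_s)=\ell_{F_t}(g_s-g_t)\in\ell_{F_t}(Q_{st})\qquad\text{for all }s,t\in S.
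$$
For each $s$, Lemma 5 confines $g_s$ to a set of size at most $(2L)^{1/\beta}$ that does not depend on $z_i$. Every surviving trace therefore lies in a set determined by $z_{-i}$, of size at most $\Lambda=T(2L)^{1/\beta}$.

*Step 3: The information bound.* Apply Lemma 4, with $E_i$ and $E_i'$ the events that the first and the second part survive $i$.

For each $z\in\mathcal Z$, at most a fraction $1-\alpha$ of the typical parts fail to survive $i$. The pair is drawn without replacement, so $\Pr[B_i=3]\le(1-\alpha)^2$. Also $\mathsf I(X;Y\mid z)\le\log T$ and $\mathsf H(B_i)\le\log3$. Together with (4), this gives
$$
D\log q-\log L\le\log T+K\Big((1-\alpha)^2\log q+\log\frac{9\Lambda}{\sigma}\Big).
$$
Since $D\ge((1-\alpha)^2+\beta)K$, we obtain $\sigma\le9\Lambda LT\,q^{-\beta}$. The factor $9\Lambda LT$ is at most a fixed power of $T$. For large $C$, it follows that $\sigma\le q^{-\beta/2}\le n^{-\beta/16}$. ∎

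**Proof of Corollary 1.** (a) Let $z\notin\mathcal Z$. Let $f'$ accept exactly the types of the accepted parts of $G_z$. Then $f'$ agrees with $f$ on the parts of $G_z$. For some $i$, it accepts fewer than $\alpha T\le T/2$ parts of $G_z^{(i)}$, so the vote there is 0.

(b) Let $a$ be the number of accepted parts of $G_z$. Faithfulness and Lemma 1 give $\mathbb Ea\ge(1-\eta-1/n)T$. For $z\notin\mathcal Z$, we have $\Delta(G_z)\ge a-\alpha T$. Hence, for all $z$,
$$
\Delta(G_z)\ge a-\alpha T-T\cdot\mathbf 1[z\in\mathcal Z].
$$
Take expectations over $z$ and the key. ∎

### A.4 Proof of Theorem 2 and Corollary 2

There are finitely many graphs on $\mathcal V$. We discard the null set of keys for which some selection is undefined, is tied, or has zero weight.

**Proof of Theorem 2.** (a) The weight $W_G(H)$ is unchanged when $G$ and $H$ are relabeled together. Thus $W_G(\tau)$ depends only on the type of $G$. This gives invariance of the division and equivariance of the votes.

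The total weight is
$$
Z_G=\sum_HW_G(H)=(1+\rho_1)^{|G|}(1+\rho_0)^{\binom n2-|G|},
$$
and $W_G(H)/Z_G=\mu_G^p(H)$. For the selected point, the pair $(\tau,u)$ is uniform on the region $\{u\le W_G(\tau)\}$. Type $\tau$ is therefore selected with probability $W_G(\tau)/Z_G$. The remaining claims of (a) follow.

(b) Fix $G'$ with $d(G,G')=M\ge1$, and put $G^-=G\cap G'$ and $G^+=G\cup G'$. Since $\rho_1>\rho_0$, the weights of both $G$ and $G'$ lie between those of $G^-$ and $G^+$. Also $(1+\rho_0)/(1+\rho_1)=1-\varepsilon$.

Let $(\tau,u,s)$ be the point that $G^+$ selects from process $t$. Put $r_t=W_{G^-}(\tau)/W_{G^+}(\tau)$. Then
$$
\mathbb E\,r_t=Z_{G^-}/Z_{G^+}=(1-\varepsilon)^M\ge1-M\varepsilon.
$$
Let $U_t$ indicate that $G^-$ does not admit this point. Given $\tau$, this has probability $1-r_t$. Thus $\mathbb EU_t\le M\varepsilon$.

Suppose $U_t=0$. Both $G$ and $G'$ admit the point, and neither admits an earlier one. Hence both select $\tau$. In both of their placement distributions, each $H$ of type $\tau$ has probability at least $W_{G^-}(H)/W_{G^+}(\tau)$. These distributions therefore have total variation distance at most $1-r_t$.

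Define $V_t=\max\{U_t,1-r_t\}\in[0,1]$, so that $\mathbb EV_t\le2M\varepsilon$. We have shown that
$$
N-\mathrm{common}(G,G')\le\sum_tU_t,\qquad |n_e(G)-n_e(G')|\le\sum_tV_t
$$
for every $e$ and every scoring rule.

A sum of independent $[0,1]$-valued variables with mean at most $\mu$ exceeds $(1+\eta)\mu$ with probability at most $e^{-\eta^2\mu/3}$. Apply this with $\mu=M\varepsilon N$ to the first sum and $\mu=2M\varepsilon N$ to the second. Each bound fails with probability at most $(\delta/(4n^2))^M$.

There are at most $n^{2M}$ graphs at distance $M$. The total failure probability is therefore at most $2\sum_{M\ge1}(\delta/4)^M\le\delta$. The variables $U_t$ and $V_t$ depend only on $G$, $G'$ and the key, so this event can be checked without a base model. ∎

**Proof of Corollary 2.** The first claim is (1). Because the prediction is unchanged, the same scoring rule is used on both graphs.

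Each edge vote moves by less than $(n_l-n_h)/2$. After the attack, each of the original top $\lambda$ edges therefore strictly beats all but at most $k-\lambda$ node pairs outside $\mathcal E_k$. If all these $\lambda$ edges are selected, we are done. Otherwise, every selected edge has at least as many votes as one of them. At most $k-\lambda$ selected edges then lie outside $\mathcal E_k$. ∎

### A.5 Proof of Theorem 3

Use the instance of Appendix A.1 with
$$
\beta=\tfrac12,\qquad D=\lceil K/(2T)\rceil,\qquad \ell_i(g)=g(i).
$$
A typical subgraph has at least $D$ marks, and no nonzero $g\in\Gamma$ vanishes at $D$ points. Lemma 2 therefore gives:
$$
\text{isomorphic typical subgraphs of the same }G_z\text{ have the same trace.} \tag{5}
$$

Let $j$ be the largest integer with $j^{2j+1}\le q^{1/4}$, and set
$$
\zeta=\frac1{2j^{2j+1}},\qquad m=\Big\lfloor\frac{T}{200A^2}\Big\rfloor .
$$
The assumption $T^C\le n\le2^{\sqrt T}$ implies $T\ge C^2$. For $C$ large in terms of $A$, we may thus assume that $T$, $j$ and $D$ exceed any constants depending on $A$. We also have $j\le\log q\le\sqrt T$, and $j-1\ge c\log n/\log\log n$ for a constant $c>0$. Finally, we may assume
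$$
q^{1/3}\ge32T^2/\zeta,\qquad m+8jT^2/\zeta\le q,\qquad q>(2T)^{240A}. \tag{6}
$$

Call a pair consisting of $z$ and a key *stable* if $\Delta(G_z)\le\min\{AN/T,\ j-1\}$. Suppose, for a contradiction, that the pair is stable with probability at least $1-T^{-2}$.

*Step 1: Sample the parts consistently.* Represent a multiset of types by the set of pairs $(\tau,a)$, where $1\le a\le$ the multiplicity of $\tau$. Draw $m$ independent uniform orders on all pairs with $a\le N$. For each order, select the first pair present.

Let $X_t$ be the trace of a part of $G_z$ with the type selected by order $t$. If that type is not accepted, put $X_t=\bot$. By (5), this is well defined. By (5) and invariance, for each fixed key and fixed orders,
$$
X_t(z+\ell(g))=X_t(z)+g, \tag{7}
$$
where $\bot+g=\bot$.

If order $t$ selects the same type for $G_z$ and $G_z^{(i)}$, then (5) shows that $X_t$ can be read from the parts of $G_z^{(i)}$. Two sets have different first elements with probability equal to the size of their symmetric difference divided by the size of their union. For a stable pair, the two selections therefore differ with probability at most $2A/T$, independently over $t$.

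*Step 2: Many samples must avoid earlier ones.* For a probe $e$, let $h_t(e)$ be the number of distinct traces among $X_1,\dots,X_t$ that contain $e$.

For a stable pair, $h_t(e)\le j-1$. Indeed, these traces belong to distinct parts, and (5) shows that none of their types occurs as a subgraph of $G_z-e$.

Call step $t$ *good* if both of the following hold:

- $X_t\notin\{\bot,X_1,\dots,X_{t-1}\}$;
- for every $0\le a<j$ such that the level set $\{h_{t-1}=a\}$ has density at least $\zeta$, the trace $X_t$ contains at least a fraction $1/(2T)$ of that set.

Call the step *bad* if $X_t\ne\bot$ and it is not good.

Fix a stable pair. Put $\omega=j^2\le T$, and let $\Psi_t$ be the average of $\omega^{h_t(e)}$ over all probes. This potential is nondecreasing, starts at 1, and is at most $\omega^j$. The level sets of density below $\zeta$ contribute at most $j\zeta\omega^j=1/2$ to it. A good step therefore gives
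$$
\Psi_t\ge\Psi_{t-1}+\frac{\omega-1}{2T}\Big(\Psi_{t-1}-\frac12\Big)\ge\Big(1+\frac{\omega-1}{4T}\Big)\Psi_{t-1}.
$$
Since $1+x\ge2^x$ on $[0,1]$, the number of good steps is at most
$$
\frac{4Tj\log\omega}{\omega-1}\le\frac{16T\log j}{j}\le\frac m8.
$$

Now average over $z$, the key and the orders. The expected number of steps with $X_t\ne\bot$ is at least $m/4$. The expected number of good steps is at most $m/8+m/T^2$. Hence some fixed step $t$ is bad with probability at least $1/9$. Put $X=X_t$ and $Y=(X_1,\dots,X_{t-1})$.

*Step 3: Avoidance requires information.* Fix the key and the orders, and keep $z$ uniform. Let $O$ be the orbit of $X$. By (7) and freeness,
$$
\mathsf H(X)=\mathsf H(O)+\Pr[X\ne\bot]\,D\log q.
$$
Given $Y$ and $O$, Lemma 3 and (6) leave at most $m+8jT^2/\zeta\le q$ values of $X$ for which the step is bad. Thus
$$
\mathsf H(X\mid Y)\le\mathsf H(O)+1+\Pr[\text{bad}]\log q+\Pr[\text{good}]\,D\log q.
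$$
Subtracting and averaging over the key and the orders yields
$$
\mathbb E\,\mathsf I(X;Y)\ge\frac{(D-1)\log q}{9}-1\ge\frac{D\log q}{10}\ge\frac{K\log q}{20T}. \tag{8}
$$

*Step 4: Stability limits information.* Let $E_i$ be the event that order $t$ selects the same type for $G_z$ and $G_z^{(i)}$. Let $E_i'$ be the event that every earlier order does so.

For each fixed key and fixed orders, Step 1 lets us apply Lemma 4 with $\Lambda=\sigma=1$ and $\mathsf I(X;Y\mid z)=0$. Averaging over all randomness, and using the independence of the orders,
$$
\Pr[B_i=3]\le\frac{2A}{T}\cdot\frac{2Am}{T}+\frac1{T^2}\le\frac1{40T},\qquad \Pr[B_i\ne1]\le\frac{3A}{T}.
$$
A three-valued variable that differs from 1 with probability $u$ has entropy at most $u\log(2\mathrm e/u)$. This function is increasing and concave on $[0,1]$. Hence $\mathbb E\,\mathsf H(B_i)\le(3A/T)\log(2T)$, and Lemma 4 gives
$$
\mathbb E\,\mathsf I(X;Y)\le\frac KT\Big(\frac{\log q}{40}+6A\log(2T)\Big).
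$$
Together with (8), this implies $\log q\le240A\log(2T)$, contradicting (6). This proves the first claim.

If $AN/T\le c\log n/\log\log n$, the first claim says that $\Delta(G)>AN/T$ with probability greater than $T^{-2}$. The bound on $N$ follows. ∎
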